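# Entropy Approximation for Gaussian Mixtures with Many Components and the Kakeya Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a Gaussian mixture is often replaced by the entropy of its weights plus the mean entropy of its components. For a fixed number $K$ of components, the error is small when their Mahalanobis ellipsoids of a large radius $\alpha$ are disjoint. We ask what the same separation guarantees when the dimension is fixed, $K$ grows, and the covariances are arbitrary. In the plane, we prove that the worst-case error is

$$2\Phi(-\alpha)\log\log K+O(\alpha^2e^{-\alpha^2/2})$$

uniformly in $K$ and $\alpha\ge1$, where $\Phi$ is the standard normal distribution function. The extremal mixtures are built from Perron trees. In three dimensions, we deduce from the Wang–Zahl theorem that the worst-case error is $o(\log K)$. In every dimension at least two, we give an explicit lower bound of order $\log\log K$ and place the estimate $o(\log K)$ between two forms of the Kakeya conjecture.

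## 1 Introduction

The entropy $H[q]$ of a Gaussian mixture $q$ has no closed form in general. A standard substitute $\widetilde H[q]$ is obtained by computing as if the components did not overlap. Furuya et al. (2022) justified this substitute through a geometric parameter, the largest radius $\alpha$ at which the Mahalanobis ellipsoids of two components are disjoint. If all pairs are separated at radius $\alpha$, their error bound decays exponentially in $\alpha^2$, with a prefactor that can be linear in $K$.

In a fixed dimension, one might expect $K$ to be irrelevant, because only a few disjoint balls of a given size fit near a point. Ellipsoids behave differently. Many thin ellipsoids can be disjoint while their dilates overlap heavily, and a Gaussian puts positive mass on these dilates. This paper measures the resulting loss of entropy. We prove the following results.

- **(Main result: Sharp error in the plane)** The worst-case error is $2\Phi(-\alpha)\log\log K$, up to a remainder that is independent of $K$ and exponentially small in $\alpha^2$. The same formula holds with the condition number in place of $K$ (Theorem 4.2). This gives a necessary and sufficient separation rate (Corollary 4.3).

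- **(Error bound by a maximal function)** In every dimension, we bound the error by logarithms of norms of maximal operators (Proposition 4.5). For commuting covariances, the bound depends on neither $K$ nor the variances (Corollary 4.6).

- **(Higher dimensions)** We prove a lower bound of order $\log\log K$ in every dimension $m\ge2$ (Theorem 4.7), and the upper bound $o(\log K)$ for $m=3$ (Corollary 4.9). For general $m$, the latter bound follows from the Kakeya maximal conjecture and implies a Kakeya conjecture for disjoint tubes (Proposition 4.10).

## 2 Related work

Computable entropy bounds in terms of pairwise divergences or overlaps were given by Kolchinsky and Tracey (2017) and Lee (2026). They are evaluated on a given mixture and do not identify the worst case at a given separation. If only the separation is known, Fano's inequality bounds the error by a multiple of $\log K$.

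The closest earlier result is Theorem I.2 of Melbourne et al. (2022). Under a disjointness assumption, it bounds the error independently of $K$, provided that the components are $\sqrt\tau$-bi-Lipschitz images of one spherically symmetric log-concave law. That bound grows like $\log\tau$. Our results show that the dependence on $\tau$ cannot be removed, and that its true order for planar Gaussians is $\log\log\tau$. We know of no earlier connection between this approximation and Kakeya sets.

Our upper bounds use two theorems from harmonic analysis: the directional maximal theorem of Katz (1999), and the volume estimate of Wang and Zahl (2025). We also use the projective passage from Kakeya to Nikodym estimates (Tao, 1999) and the ball-growing decomposition of graphs (Awerbuch, 1985; Linial and Saks, 1993).

Our lower bounds adapt the binary form of the Perron tree (see Keich, 1999). Overlapping tubes with disjoint translates were used by Fefferman (1971). Fernández-Delgado and de la Salle (2026) constructed such $\delta$-tubes in $\mathbb R^m$ with compression factor $|\log\delta|^{m-1}$. These constructions suggest the order $\log\log K$. The sharp constant requires in addition that the compression begin at the tips of the ellipses and act on both tails in full.

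## 3 Entropy approximation as a conditional entropy

Let $q=\sum_{k=1}^K\pi_k\varphi_k$, where $\varphi_k$ is the density of $\mathcal N(\mu_k,\Sigma_k)$ on $\mathbb R^m$, the weights are positive, and each $\Sigma_k$ is positive definite. The entropy and its approximation are

$$H[q]=-\int q\log q,\qquad \widetilde H[q]=\sum_{k=1}^K\pi_k\Big(\tfrac12\log\det(2\pi e\Sigma_k)-\log\pi_k\Big).$$

Write $\Sigma_k=A_kA_k^T$, with $A_k$ lower triangular and with positive diagonal. Let $Z$ have law $(\pi_k)$, and let $Y$ be an independent standard normal vector. Then $X=\mu_Z+A_ZY$ has density $q$, and

$$\widetilde H[q]-H[q]=\mathbb E[\iota]=H(Z\mid X)\ge0,\qquad \iota:=\log\frac{q(X)}{\pi_Z\varphi_Z(X)}.\tag{3.1}$$

For random variables, $H$ denotes discrete entropy and $h$ differential entropy. We write $y_{i:j}=(y_i,\dots,y_j)$ and

$$Q_j=Q_j(\alpha):=\mathbb P(|Y_{1:j}|\ge\alpha),\qquad Q_0:=0.$$

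Thus $Q_1=2\Phi(-\alpha)$ and $Q_2=e^{-\alpha^2/2}$. For $\alpha\ge1$, $Q_m$ is comparable to $\alpha^{m-2}e^{-\alpha^2/2}$. Unless stated otherwise, constants $C$ depend only on $m$ and on the exponent $p$, when one is present.

## 4 Worst-case error analysis of the entropy approximation

Throughout, $\alpha\ge1$ and $K\ge3$.

**Definition 4.1.** Let $E_k(r):=\{x:|A_k^{-1}(x-\mu_k)|<r\}$. A mixture is *$\alpha$-separated* if the sets $E_k(\alpha)$ are pairwise disjoint. We denote by $\mathcal E_m(K,\alpha)$ the supremum of $\widetilde H[q]-H[q]$ over all $\alpha$-separated mixtures on $\mathbb R^m$ with at most $K$ components.

In the notation of Furuya et al. (2022, Definition 4.1), separation means that $\alpha_{\{k,k'\}}\ge\alpha$ for all $k\ne k'$. They also use the explicit parameter

$$\alpha_{k,k'}=\frac{|A_k^{-1}(\mu_k-\mu_{k'})|}{1+\|A_k^{-1}A_{k'}\|_{\rm op}},$$

which is at most $\alpha_{\{k,k'\}}$.

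### 4.1 Planar case

**Theorem 4.2.** *There is an absolute constant $C$ such that*

$$\big|\mathcal E_2(K,\alpha)-2\Phi(-\alpha)\log\log K\big|\le C\alpha^2e^{-\alpha^2/2}.\tag{4.1}$$

*The estimate remains true after either of the following changes.*

(a) *The supremum is restricted to mixtures with equal weights, $\det\Sigma_k=1$, and $\alpha_{k,k'}\ge\alpha$ for all $k\ne k'$.*

(b) *The number of components is unrestricted, every $\Sigma_k$ has condition number at most $\kappa\ge3$, and $\log\log K$ is replaced by $\log\log\kappa$.*

The upper bound combines Proposition 4.5 below with Katz's theorem. For the lower bound, we construct $2^n$ lines that are separated over $|x_1|\le\alpha$ and compressed by a factor of order $n$ over each $|x_1|>\alpha$. The proof is in Appendices A.2–A.4.

**Corollary 4.3.** *For any sequence $\alpha_K\ge1$, we have $\mathcal E_2(K,\alpha_K)\to0$ as $K\to\infty$ if and only if $\Phi(-\alpha_K)\log\log K\to0$.*

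Indeed, by (4.1), either condition forces $\alpha_K\to\infty$, and then the remainder tends to zero.

**Remark 4.4.**

(i) The critical radius in the plane is asymptotic to $\sqrt{2\log\log\log K}$. Fano's inequality with error probability $Q_2$ requires a radius of about $\sqrt{2\log\log K}$. The bound of Furuya et al. (2022, Theorem 4.2), applied with the minimal separation, requires a radius of order $\sqrt{\log K}$.

(ii) The coefficient in (4.1) is the one-dimensional tail $Q_1$, although a sample leaves its ellipse with the larger probability $Q_2$. The remaining mass $Q_2-Q_1$ contributes a bounded amount.

### 4.2 Error bound by a maximal function

For a finite family $\mathcal G=(\varphi_k)$ of Gaussian densities, define

$$M_{\mathcal G}f(x):=\max_k\ \mathbf 1_{E_k(1)}(x)\int|f|\varphi_k.$$

Let $\|M_{\mathcal G}\|_p$ be its operator norm on $L^p$. This norm is invariant under affine changes of coordinates. For $x'\in\mathbb R^j$, let $\mathcal G_{x'}$ be the family of conditional densities of the components given $x_{1:j}=x'$. It is a Gaussian family on $\mathbb R^{m-j}$, and it equals $\mathcal G$ when $j=0$.

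**Proposition 4.5.** *Let $q$ be $\alpha$-separated and let $1<p<\infty$. For $0\le j<m$, suppose that $\Lambda_j\ge1$ and $\|M_{\mathcal G_{x'}}\|_p^p\le\Lambda_j$ for all $x'\in\mathbb R^j$. Then*

$$\widetilde H[q]-H[q]\le\sum_{j=0}^{m-1}(Q_{j+1}-Q_j)\log\Lambda_j+C\alpha^me^{-\alpha^2/2}.$$

*The same bound holds with the sum replaced by $Q_m\log\Lambda_0$.*

The proof reveals the coordinates of $X$ one at a time and tests the maximal inequality on a power of the conditional density. See Appendix A.1.

**Corollary 4.6.** *If $q$ is $\alpha$-separated and its covariance matrices commute, then*

$$\widetilde H[q]-H[q]\le C\alpha^me^{-\alpha^2/2}.$$

*In particular, $\mathcal E_1(K,\alpha)\le C\alpha e^{-\alpha^2/2}$ for every $K$.*

This is proved in Appendix A.2. It shows that the growth in Theorem 4.2 requires varying orientations.

### 4.3 Higher-dimensional case

**Theorem 4.7.** *For fixed $m\ge2$ and $\alpha\ge1$,*

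$$\liminf_{K\to\infty}\frac{\mathcal E_m(K,\alpha)}{\log\log K}\ge\sum_{j=1}^{m-1}Q_j(\alpha).$$

The proof uses one Perron tree for each coordinate after the first. See Appendix A.5.

A $\delta$-tube is the $\delta$-neighborhood of a unit segment. The Kakeya maximal function $f^*_\delta(e)$ is the supremum of the averages of $|f|$ over $\delta$-tubes with direction $e\in S^{m-1}$. Put

$$\Gamma_{m,p}(\delta):=1+\sup_{\delta\le\rho\le1}\ \sup_{\|f\|_{L^p(\mathbb R^m)}=1}\|f_\rho^*\|^p_{L^p(S^{m-1})}.$$

Kakeya estimates depend on the eccentricity of the tubes, whereas our covariances are unrestricted. The next theorem replaces the eccentricity by a power of $K$.

**Theorem 4.8.** *Let $m\ge2$ and $2\le p<\infty$. For every family $\mathcal G$ of at most $K$ Gaussian densities on $\mathbb R^m$ and every integer $r\ge1$,*

$$\|M_{\mathcal G}\|_p^p\le C\,r\,K^{1/r}(\log K)^2\,\Gamma_{m,p}(K^{-12r}).$$

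The proof divides the components into weakly interacting clusters and normalizes each cluster by its own affine map. See Appendix A.6.

**Corollary 4.9.** *Fix $\alpha\ge1$ and let $K\to\infty$.*

(i) *We have $\mathcal E_3(K,\alpha)=o(\log K)$. More generally, $\mathcal E_m(K,\alpha)\le(Q_{m-3}+o(1))\log K$ for $m\ge3$.*

(ii) *Let $m\ge2$. Suppose that, for some $p\in[2,\infty)$, we have $\Gamma_{m,p}(\delta)=O_\varepsilon(\delta^{-\varepsilon})$ for all $\varepsilon>0$. Then $\mathcal E_m(K,\alpha)=o(\log K)$.*

(iii) *If, moreover, $\Gamma_{m,p}(\delta)=O((\log(2/\delta))^b)$ for some $b$, then $\mathcal E_m(K,\alpha)=\Theta(\log\log K)$.*

Part (i) is unconditional. The hypothesis of (ii) with $p=m$ is the Kakeya maximal conjecture. The proof is in Appendix A.7.

Conversely, entropy bounds imply Kakeya estimates. Consider finite families of cylinders $T_k\subset\mathbb R^m$ of length $1$ and radius $\delta<1$, with unit axis vectors $e_k$, such that the translates $T_k+2e_k$ are disjoint. Let $\beta_m(\delta)$ be the infimum of $|\bigcup T_k|/\sum|T_k|$ over these families. Conjecture 1.2 of de la Salle (2026) states that $\sup_\delta\beta_m(\delta)\delta^{-\varepsilon}=\infty$ for every $\varepsilon>0$.

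**Proposition 4.10.** *For $m\ge2$, there is a constant $C=C(m,\alpha)$ such that*

$$\log\frac1{\beta_m(\delta)}\le C+C\,\mathcal E_m\big(\lceil C\delta^{1-m}\rceil,\alpha\big).$$

*Hence the bound $\mathcal E_m(K,\alpha)=o(\log K)$, for any one value of $\alpha$, implies that conjecture in $\mathbb R^m$.*

See Appendix A.8 for the proof.

## 5 Limitations and future work

- For $m\ge3$, our upper and lower bounds do not match. We conjecture that Theorem 4.7 is sharp. By Proposition 4.5, it would suffice to prove $\|M_{\mathcal G}\|_p^p\le(\log K)^{d-1+o(1)}$ in each dimension $d\le m$, for some finite $p$.

- The dimension must be fixed. For $m=K$, take equal weights, identity covariances, and means equal to $\sqrt2\alpha$ times the coordinate vectors. This mixture is $\alpha$-separated. Each component has relative entropy $\alpha^2$ with respect to $\mathcal N(0,I)$, so the error is at least $\log K-\alpha^2$.

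- We have not determined the remainder in (4.1) or computed its constant. For moderate $K$, the bound on the remainder can exceed the main term.

# Appendix

## A Proofs in Section 4

Functions to which a maximal operator is applied are taken to be nonnegative.

### A.1 Proof of Proposition 4.5

Let $S=\{|Y|\ge\alpha\}$. On $S^c$, the point $X$ lies in $E_Z(\alpha)$ and therefore determines $Z$. On $S$, Gibbs' inequality bounds the conditional entropy by the cross-entropy against the distribution $k\mapsto\pi_k\varphi_k(X)/q(X)$. Hence

$$H(Z\mid X)\le H(\mathbf 1_S)+\mathbb E[\mathbf 1_S\iota].\tag{A.1}$$

Put $\eta:=Q_m\log(e/Q_m)$. Then $H(\mathbf 1_S)\le\eta\le C\alpha^me^{-\alpha^2/2}$. The event $S$ is the disjoint union of

$$S_j=\{|Y_{1:j}|<\alpha\le|Y_{1:j+1}|\},\qquad 0\le j<m,$$

and $\mathbb P(S_j)=Q_{j+1}-Q_j$.

Fix $j$ and put $d=m-j$. Split each vector as $x=(x',x'')\in\mathbb R^j\times\mathbb R^d$. Since $A_k$ is lower triangular, the first $j$ coordinates of $A_k^{-1}(x-\mu_k)$ depend only on $x'$. Denote them by $y_k'$.

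The conditional density $\varphi_k(\cdot\mid x')$ has covariance $D_kD_k^T$, where $D_k$ is the lower right $d\times d$ block of $A_k$. The section of $E_k(\alpha)$ over $x'$ is the Mahalanobis ellipsoid of this conditional Gaussian with radius $(\alpha^2-|y'_k|^2)_+^{1/2}$. Define the following functions of $x'$:

$$r_k:=\min\{1,(\alpha^2-|y_k'|^2)_+^{1/2}\},\qquad a_k:=\int q(x''\mid x')^{1/p}\varphi_k(x''\mid x')\,dx''.$$

The conditional ellipsoids of radii $r_k$ are disjoint. The function $q(\cdot\mid x')^{1/p}$ has $L^p$ norm one, and its maximal function is at least $a_k$ on the $k$-th ellipsoid. Writing $v_d$ for the volume of the unit ball, we obtain

$$\sum_kv_d\,r_k^d\det(D_k)\,a_k^p\le\Lambda_j.\tag{A.2}$$

Evaluate these functions at $X'$, put $\pi_k(X')=\mathbb P(Z=k\mid X')$, and set

$$U_1=\frac{v_dr_Z^d\det(D_Z)a_Z^p}{\Lambda_j\pi_Z(X')},\qquad U_2=\frac{q(X''\mid X')^{1/p}}{a_Z},\qquad U_3=e^{|Y''|^2/4}.$$

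Let $U_4=1/r_Z$ on $\{|Y'|<\alpha\}$ and $U_4=0$ elsewhere. By (A.2), $\mathbb EU_1\le1$. Also $\mathbb EU_2=1$ and $\mathbb EU_3=2^{d/2}$.

If $j=0$, then $U_4=1$. If $j\ge1$, then $|Y'|$ has a bounded density and $r_Z\ge\min\{1,(\alpha-|Y'|)_+^{1/2}\}$. In both cases $\mathbb EU_4\le C$, uniformly in $\alpha\ge1$.

On $\{|Y'|<\alpha\}$, we have the identity

$$e^\iota=\frac{q(X''\mid X')}{\pi_Z(X')\varphi_Z(X''\mid X')}=\frac{(2\pi)^{d/2}}{v_d}\,\Lambda_j\,U_1U_2^pU_3^2U_4^d.$$

Let $F\subset S\cap\{|Y'|<\alpha\}$ be an event of positive probability. Jensen's inequality and the monotonicity of $t\log(e/t)$ on $(0,1]$ give

$$\mathbb E[\mathbf 1_F\log U_i]\le\mathbb P(F)\log\frac{\mathbb EU_i}{\mathbb P(F)}\le C\eta\qquad(1\le i\le4).$$

Therefore $\mathbb E[\mathbf 1_F\iota]\le\mathbb P(F)\log\Lambda_j+C\eta$. Taking $F=S_j$ and summing in (A.1) proves the first assertion. Taking $j=0$ and $F=S$ proves the second. ∎

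### A.2 Proof of Corollary 4.6 and the upper bounds in Theorem 4.2

For $v\ne0$, let

$$M_vf(x)=\sup_{s>0}\frac1{2s}\int_{-s}^sf(x+tv)\,dt.$$

By the Hardy–Littlewood theorem, $M_v$ is bounded on $L^3$, uniformly in $v$.

If $|y_0|<1$, then $|y+y_0|^2\ge|y|^2/2-1$. Thus, for $x\in E_k(1)$,

$$\int f\varphi_k\le C\int f(x+A_ky)e^{-|y|^2/4}\,dy\le C\,M_{w_1}\cdots M_{w_m}f(x),\tag{A.3}$$

where $w_1,\dots,w_m$ are the columns of $A_k$. The second inequality holds because a one-dimensional Gaussian is a mixture of uniform densities on centered intervals.

If the covariances commute, rotate so that all $A_k$ are diagonal. Then (A.3) bounds $M_{\mathcal G}$ by a fixed composition of coordinate maximal operators, and likewise for every $\mathcal G_{x'}$. Proposition 4.5 with $p=3$ and $\Lambda_j=C$ proves Corollary 4.6.

For Theorem 4.2, we use the following result.

**Theorem (Katz, 1999).** *Let $\Omega$ be a set of at most $N$ directions in $\mathbb R^2$, where $N\ge2$, and let $M_\Omega=\max_{v\in\Omega}M_v$. Then*

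$$|\{M_\Omega f>\lambda\}|\le C\lambda^{-2}\log N\,\|f\|_2^2\qquad(\lambda>0).$$

Apply this to $f\mathbf 1_{\{f>\lambda/2\}}$ at level $\lambda/2$, and integrate against $3\lambda^2\,d\lambda$. This gives

$$\|M_\Omega f\|_3^3\le C\log N\int_0^\infty\int_{\{f>\lambda/2\}}f^2\,dx\,d\lambda\le C\log N\,\|f\|_3^3.$$

In the plane, the second column of every $A_k$ is vertical. Let $\Omega$ consist of the directions of the first columns. By (A.3), $M_{\mathcal G}\le CM_\Omega M_{(0,1)}$. Proposition 4.5 therefore applies with $p=3$, $\Lambda_0=C\log K$ and $\Lambda_1=C$. This proves the upper bound in (4.1), and hence that in (a).

For (b), write

$$A_k=\begin{pmatrix}a&0\\b&s\end{pmatrix}.$$

The bound on the condition number gives $|b/a|\le\sqrt\kappa$ and $a/s\le\sqrt\kappa$. Change $b$ so that $b/a$ becomes a nearest multiple of $\kappa^{-1/2}$. The new matrix is $A_kU$, where $U$ is unit lower triangular with off-diagonal entry of modulus at most one.

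Substitute $y=Uz$ in (A.3) and use $|Uz|\ge|z|/2$. The same maximal bound follows, with a set of at most $2\kappa+3$ directions. We may thus take $\Lambda_0=C\log\kappa$. ∎

### A.3 Construction of the mixtures

Fix unit vectors $\theta_1,\theta_2,\ldots\in\mathbb R^j$ and numbers $R_1,R_2,\ldots\ge0$. Put

$$P_0=1,\qquad P_u=(1+2R_u)P_{u-1},\qquad s_u=1-2^{-u}.$$

We define $c(s,y)$ for $0\le s<1$ and $y\in\mathbb R^j$. At the left endpoint, midpoint and right endpoint of $[s_{u-1},s_u]$, it takes the respective values

$$P_{u-1},\qquad P_{u-1}\big[1+R_u(1-\theta_u\cdot y/\alpha)\big],\qquad P_u.$$

Between these points, it is interpolated linearly in $s$. The two increments are $P_{u-1}R_u(1\mp\theta_u\cdot y/\alpha)$. This gives three properties.

- **(P1)** The function $c(s,\cdot)$ is affine and $c(0,\cdot)=1$. If $|y|\le\alpha$, then $c(\cdot,y)$ is nondecreasing.
- **(P2)** On $[0,s_u]$, the Lipschitz constant of $c(\cdot,y)$ is at most $2^uP_u(1+|y|)$.
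- **(P3)** If $R_u>0$ and $\theta_u\cdot y\ge\alpha(1+1/R_u)$, then $c(\cdot,y)$ has a zero in $(s_{u-1},s_u)$. The first such zero depends on $y$ only through $\theta_u\cdot y$.

For a word $\omega\in\{0,1\}^n$, define the affine function

$$\ell_\omega(y):=2\alpha\sum_{i=0}^{n-1}\omega_i2^i\,c(i/n,y).$$

Choose one such system $\ell^{(j)}$ on $\mathbb R^j$ for each $1\le j<m$. Let $Z=(\omega^{(1)},\dots,\omega^{(m-1)})$ consist of independent uniform words, and put

$$X_1=Y_1,\qquad X_{j+1}=\ell^{(j)}_{\omega^{(j)}}(Y_{1:j})+Y_{j+1}\quad(1\le j<m).\tag{A.4}$$

This is a Gaussian mixture with $2^{n(m-1)}$ equal weights. Every $A_k$ is unit lower triangular.

**Lemma A.1.** *If $|y|\le\alpha$ and $\omega\ne\omega'$, then $|\ell_\omega(y)-\ell_{\omega'}(y)|\ge2\alpha$. The mixture (A.4) is $\alpha$-separated.*

*Proof.* Let $i$ be the largest index at which the words differ. By (P1),

$$2^ic(i/n,y)-\sum_{l<i}2^lc(l/n,y)\ge c(i/n,y)\ge1.$$

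This proves the first assertion.

Now suppose that two labels produce the same $x$ from vectors $y,\bar y$ with $|y|,|\bar y|<\alpha$. Then $y_1=\bar y_1$. If $y_{1:j}=\bar y_{1:j}$, the two values of $\ell^{(j)}$ differ by $|y_{j+1}-\bar y_{j+1}|<2\alpha$. Hence the $j$-th words agree, and $y_{j+1}=\bar y_{j+1}$. By induction, the labels agree. ∎

**Lemma A.2.** *Let $V\subset\mathbb R^j$ be nonempty, let $s^*\in(0,1)$, and let $L\ge1$. Suppose that, for every $y\in V$, the function $c(\cdot,y)$ vanishes at $s^*$ and is $L$-Lipschitz on $[0,s^*]$. Suppose also that its restriction to $[s^*,1)$ is the same for all $y\in V$. Then, for every unit interval $J$, the set*

$$\{\ell_\omega(y)+z:\ \omega\in\{0,1\}^n,\ y\in V,\ z\in J\}$$

*is covered by intervals of total length at most $9\alpha L2^n/n$.*

*Proof.* Put $I=\lceil ns^*\rceil$. Since $1=c(0,y)\le Ls^*$, we have $2^I\ge I\ge n/L$. For $i<I$, we have $|c(i/n,y)|\le L(I-i)/n$, so

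$$\Big|2\alpha\sum_{i<I}\omega_i2^ic(i/n,y)\Big|\le\frac{2\alpha L2^I}{n}\sum_{l\ge1}l2^{-l}=\frac{4\alpha L2^I}{n}.$$

The sum over $i\ge I$ does not depend on $y$ and takes at most $2^{n-I}$ values. The set is therefore covered by $2^{n-I}$ intervals, each of length $8\alpha L2^I/n+1\le9\alpha L2^I/n$. ∎

**Lemma A.3.** *Let $X=\mu_Z+A_ZY$ be a mixture on $\mathbb R^d$ with $N$ equal weights and $\det A_k=1$. Let $W$ be the coordinatewise integer part of $Y$. Suppose that, given $W=w$, the vector $X$ lies in a set of volume at most $v(w)$. Then*

$$H(Z\mid X)\ge\log N-\mathbb E\log v(W)-C_d.$$

*Proof.* Since $W$ is independent of $Z$,

$$H(Z\mid X)\ge H(Z\mid X,W)=\log N+h(Y\mid W)-h(X\mid W).$$

Here $h(Y\mid W)=h(Y)-H(W)$ is a finite constant, and $h(X\mid W)\le\mathbb E\log v(W)$. ∎

### A.4 Proof of the lower bounds in Theorem 4.2

In (A.4), take $m=2$, $\theta_u=(-1)^u$ and $R_u=2^u$. Then $\log P_u\le Cu^2$. If $|t|>\alpha$, the hypothesis of (P3) holds at $y=t$ for some index

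$$u=u(t)\le2+\log_2^+\frac{\alpha}{|t|-\alpha}.$$

The coordinate $X_1=Y_1$ is independent of $(Z,Y_2)$. Condition on $X_1=t$, and apply Lemma A.2 with $V=\{t\}$ and the Lipschitz constant from (P2). Lemma A.3 gives

$$H(Z\mid X_2,X_1=t)\ge\log n-Cu(t)^2-\log\big(\alpha(1+|t|)\big).$$

Given $|Y_1|>\alpha$, the variable $\xi=\alpha(|Y_1|-\alpha)$ has density at most $Ce^{-\xi}$ on $(0,\infty)$. Moreover,

$$u(Y_1)\le2+2\log_2\alpha+\log_2^+(1/\xi),\qquad |Y_1|\le\alpha+\xi.$$

The subtracted terms therefore have conditional mean at most $C(1+\log\alpha)^2$. For $|t|\le\alpha$, the conditional entropy is nonnegative. Integrating over $t$ gives

$$H(Z\mid X)\ge2\Phi(-\alpha)\big(\log n-C(1+\log\alpha)^2\big).\tag{A.5}$$

Take $n=\lfloor\log_2K\rfloor$. Lemma A.1 and (A.5) prove the lower bound in (4.1).

For (a), it remains to check $\alpha_{k,k'}$. Write $\ell_\omega(t)-\ell_{\omega'}(t)=a+bt$ for two distinct words. This function has modulus at least $2\alpha$ on $[-\alpha,\alpha]$, so $|a|\ge\alpha(2+|b|)$. For the corresponding components,

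$$|A_k^{-1}(\mu_k-\mu_{k'})|=|a|,\qquad \|A_k^{-1}A_{k'}\|_{\rm op}\le1+|b|.$$

Thus $\alpha_{k,k'}\ge\alpha$.

For (b), all the points $i/n$ lie in $[0,s_u]$ with $u=\lceil\log_2n\rceil$. The slopes of the $\ell_\omega$ therefore have modulus at most $2^nP_u\le e^{Cn}$. Hence all condition numbers are at most $e^{C_1n}$, for an absolute constant $C_1$. Take $n=\lfloor(\log\kappa)/C_1\rfloor$ in (A.5). If this integer is zero, then $\log\log\kappa$ is bounded, and the lower bound follows from the nonnegativity of the error. ∎

### A.5 Proof of Theorem 4.7

Fix $\varepsilon>0$. Constants in this proof may also depend on $\alpha$ and $\varepsilon$.

By compactness of the spheres, there are $R>0$ and finite lists $\Theta_i$ of unit vectors in $\mathbb R^i$, for $1\le i<m$, with the following property. Every $y\in\mathbb R^i$ with $|y|\ge\alpha+\varepsilon$ satisfies $\theta\cdot y\ge\alpha(1+1/R)$ for some $\theta\in\Theta_i$.

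To define $\ell^{(j)}$, list the vectors of $\Theta_j,\Theta_{j-1},\dots,\Theta_1$ in this order, padding them with zeros. Take $R_u=R$ for these vectors and $R_u=0$ afterwards. From the start of the block $\Theta_i$ onward, $c(s,\cdot)$ then depends only on the first $i$ coordinates.

Let $\tau$ be the first $i<m$ with $|Y_{1:i}|\ge\alpha$, and let $\tau=m$ if there is none. Revealing $\tau$, $Y_{1:\tau}$ and $\omega^{(1)},\dots,\omega^{(\tau-1)}$ can only decrease $H(Z\mid X)$.

Suppose that the revealed values satisfy $\tau=i<m$ and $Y_{1:i}=y$, with $|y|\ge\alpha+\varepsilon$. Then $X_{1:i}$ is fixed and $Y_{i+1:m}$ is still standard normal. The vector $X_{i+1:m}$ is a mixture as in Lemma A.3, with $N=2^{n(m-i)}$.

Fix the integer part $w$ of $Y_{i+1:m}$. For each $j$ with $i\le j<m$, let $V$ be the set of possible values of $Y_{1:j}$. By (P3), the functions $c(\cdot,z)$, $z\in V$, have a common zero in the block $\Theta_i$, and they coincide after it. By (P2), Lemma A.2 applies with $L=C(1+|y|+|w|)$. Thus $X_{i+1:m}$ lies in a product set of volume at most

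$$\big(C(1+|y|+|w|)\,2^n/n\big)^{m-i}.$$

Lemma A.3 bounds the conditional entropy below by $(m-i)\log n-C\log(2+|y|)$. For all other revealed values, we use the lower bound zero. Averaging gives

$$H(Z\mid X)\ge\log n\sum_{i=1}^{m-1}(m-i)\,\mathbb P\big(\tau=i,\ |Y_{1:i}|\ge\alpha+\varepsilon\big)-C.$$

Take $n=\lfloor(\log_2K)/(m-1)\rfloor$ and divide by $\log\log K$. Let $K\to\infty$ and then $\varepsilon\to0$. The coefficient tends to

$$\sum_{i=1}^{m-1}(m-i)(Q_i-Q_{i-1})=\sum_{j=1}^{m-1}Q_j.\qquad∎$$

### A.6 Proof of Theorem 4.8

Let $f_\rho(x)$ be the average of $f$ over the ball of radius $\rho$ centered at $x$. Define

$$N_\rho f(x):=\sup_{|e|=1}\int_{1/2}^1f_\rho(x+te)\,dt.$$

The first lemma is the projective argument of Tao (1999).

**Lemma A.4.** *For $0<\rho\le1$, we have $\|N_\rho\|_p^p\le C\,\Gamma_{m,p}(\rho)$.*

*Proof.* If $\rho\ge1/10$, then $N_\rho f\le Cf_2$, and the claim follows. Let $\rho<1/10$. After covering the sphere by finitely many caps and rotating, we may restrict the supremum to vectors $e$ whose first coordinate is at least $4/5$.

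Let $x=(0,x')$, with $x'\in\mathbb R^{m-1}$ and $|x'|<1$. The integral defining $N_\rho f(x)$ is at most $C\rho^{1-m}\int_Uf$, where $U$ is the $\rho$-neighborhood of $x+[1/2,1]e$. This set lies in

$$D=\{(z_1,z'):\ 3/10\le z_1\le11/10,\ |z'|\le3\}.$$

The map $\Psi(z_1,z')=(1/z_1,z'/z_1)$ is bi-Lipschitz on $D$. It sends $(t,x'+tv)$ to $(u,ux'+v)$, where $u=1/t$. Hence $\Psi(U)$ is covered by at most $C$ $\rho$-tubes parallel to $(1,x')$. With $F=(f\mathbf 1_D)\circ\Psi^{-1}$, we get

$$N_\rho f(0,x')\le C\,F^*_\rho\Big(\frac{(1,x')}{|(1,x')|}\Big).$$

Consequently,

$$\int_{|x'|<1}N_\rho f(0,x')^p\,dx'\le C\,\Gamma_{m,p}(\rho)\int_Df^p.$$

Apply this to $f(\cdot+z)$ and integrate over $z\in\mathbb R^m$. ∎

**Lemma A.5.** *If all eigenvalues of all $\Sigma_k$ lie in $[\delta^2,1]$, then*

$$\|M_{\mathcal G}\|_p^p\le C\log(4/\delta)\,\Gamma_{m,p}(\delta/4).$$

*Proof.* Let $B$ be the unit ball. By the first inequality in (A.3),

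$$M_{\mathcal G}f(x)\le C\sum_{l\ge0}2^{-l}\max_k\ \operatorname*{avg}_{x+2^lA_kB}f.$$

Conjugation by a dilation preserves operator norms, so it suffices to treat $l=0$. Since $\delta B\subset A_kB$,

$$\operatorname*{avg}_{x+A_kB}f\le2^m\operatorname*{avg}_{x+2A_kB}f_\delta.$$

Write the last average in polar coordinates about $x$. Each ray has length between $2\delta$ and $2$. Cover it by $[0,\delta]$ and those intervals $[2^{i-1}\delta,2^i\delta]$, $i\ge1$, that meet it. The average is then at most

$$Cf_{2\delta}(x)+C\max_{2\le2^i\le4/\delta}\ \sup_{|e|=1}\int_{1/2}^1f_\delta(x+2^i\delta te)\,dt.$$

The operator with index $i$ is $N_{2^{-i}}$ conjugated by a dilation. Bound the $p$-th power of the maximum by the sum of the $p$-th powers, and apply Lemma A.4. ∎

The next lemma is the standard ball-growing argument.

**Lemma A.6.** *Let $r\ge1$ be an integer. The vertices of a graph with at most $K$ vertices can be partitioned into at most $1+K^{1/r}\log K$ classes, and each class into clusters, with the following properties. No edge joins different clusters of the same class, and each cluster lies within graph distance $r$ of one vertex.*

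*Proof.* Put $b=K^{1/r}$. Choose a vertex, and let $B_i$ be the ball of radius $i$ about it in the current graph. There is an $i<r$ with $|B_{i+1}|\le b|B_i|$, since otherwise $|B_r|>K$. Make $B_i$ a cluster, set $B_{i+1}\setminus B_i$ aside, and remove $B_{i+1}$. Continue until the graph is empty.

The resulting clusters form one class and contain at least a fraction $1/b$ of the vertices. Repeat on the graph induced by the vertices set aside. After $t$ rounds, at most $Ke^{-t/b}$ vertices remain. ∎

*Proof of Theorem 4.8.* Join distinct indices $k,l$ by an edge if $\int\min(\varphi_k,\varphi_l)\ge K^{-2}$. Let $\sigma_1,\dots,\sigma_m$ be the singular values of $A_k^{-1}A_l$. Gaussian integration gives

$$\int\min(\varphi_k,\varphi_l)\le\int\sqrt{\varphi_k\varphi_l}\le\prod_{i=1}^m\Big(\frac{2\sigma_i}{1+\sigma_i^2}\Big)^{1/2}.$$

Each factor is at most one. Along an edge, we therefore have $\sigma_i^{\pm1}\le2K^4\le K^5$.

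Apply Lemma A.6. If $k$ belongs to a cluster with center $k_0$, then the singular values of $A_{k_0}^{-1}A_k$ lie in $[K^{-5r},K^{5r}]$. After a linear change of coordinates, Lemma A.5 applies with $\delta=K^{-10r}$. Every cluster $\mathcal C$ thus satisfies

$$\|M_{\mathcal C}\|_p^p\le\Lambda:=Cr\log K\ \Gamma_{m,p}(K^{-12r}).$$

Fix a class $\mathcal D$ with clusters $\mathcal C_i$. Assign each point of $\mathbb R^m$ to a cluster containing a density that is largest there among the members of $\mathcal D$, breaking ties by index. This partitions $\mathbb R^m$ into measurable sets $\Omega_i$. For $k\in\mathcal C_i$,

$$\int_{\Omega_i^c}\varphi_k\le\sum_{l\in\mathcal D\setminus\mathcal C_i}\int\min(\varphi_k,\varphi_l)\le K^{-1}.$$

Hölder's inequality and the bound $|E_k(1)|\,\varphi_k\le C$ give

$$|E_k(1)|\Big(\int_{\Omega_i^c}f\varphi_k\Big)^p\le CK^{1-p}\|f\|_p^p.$$

Split each integral defining $M_{\mathcal D}f$ over $\Omega_i$ and its complement. Since $p\ge2$, we obtain

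$$\|M_{\mathcal D}f\|_p^p\le C\sum_i\|M_{\mathcal C_i}(f\mathbf 1_{\Omega_i})\|_p^p+CK^{2-p}\|f\|_p^p\le C\Lambda\|f\|_p^p.$$

Summing over the classes proves the theorem. ∎

### A.7 Proof of Corollary 4.9

We use the direction-separated case of Theorem 1.2 of Wang and Zahl (2025).

**Theorem (Wang and Zahl).** *For every $\varepsilon>0$, there is $p_0>1$ such that the following holds for all sufficiently small $\delta$. Let $\mathbb T$ be a set of $\delta$-tubes in the unit ball of $\mathbb R^3$ with $\delta$-separated directions. Let $F_T\subset T$ be measurable sets with $|F_T|\ge\lambda|T|$. Then*

$$\Big|\bigcup_{T\in\mathbb T}F_T\Big|\ge\delta^\varepsilon\lambda^{p_0}\sum_{T\in\mathbb T}|T|.$$

Let $F\subset\mathbb R^3$ have finite measure, and put $\Omega=\{e:(\mathbf 1_F)^*_\delta(e)>\lambda\}$. Choose a maximal $\delta$-separated set of directions in $\Omega$. For each direction, choose a tube $T$ with $|T\cap F|\ge\lambda|T|$. The sum of the volumes of these tubes is at least a constant times the spherical measure $|\Omega|$.

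Assign each tube to a unit ball that contains it and is centered in $\frac1{10}\mathbb Z^3$. These balls have bounded overlap. Applying the theorem in each ball and summing gives

$$|\Omega|\le C\delta^{-\varepsilon}\lambda^{-p_0}|F|.$$

Interpolate this restricted weak-type estimate with the trivial $L^\infty$ bound. For $p=p_0+2$, we obtain $\Gamma_{3,p}(\delta)\le C_\varepsilon\delta^{-\varepsilon}$. Radii bounded away from zero affect only the constant.

Given $r$, take $\varepsilon=1/(12r^2)$. For every family of at most $K$ Gaussians on $\mathbb R^3$, Theorem 4.8 yields

$$\log\|M_{\mathcal G}\|_p^p\le\frac2r\log K+2\log\log K+C_r.$$

In dimensions one and two, Appendix A.2 and interpolation with $L^\infty$ give $\|M_{\mathcal G}\|_p^p\le C\log K$. In every dimension, Jensen's inequality gives $\|M_{\mathcal G}\|_p^p\le CK$.

In Proposition 4.5, the terms with $m-j\ge4$ have total weight $Q_{m-3}$. Therefore

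$$\limsup_{K\to\infty}\frac{\mathcal E_m(K,\alpha)}{\log K}\le Q_{m-3}+\frac2r.$$

Letting $r\to\infty$ proves (i).

For (ii), make the same choices of $r$ and $\varepsilon$ in dimension $m$, and use the last assertion of Proposition 4.5.

For (iii), take $r=\lceil\log K\rceil$. Theorem 4.8 then bounds $\|M_{\mathcal G}\|_p^p$ by a constant times a fixed power of $\log K$. Proposition 4.5 gives the upper bound, and Theorem 4.7 gives the lower bound. ∎

### A.8 Proof of Proposition 4.10

Constants here may depend on $m$ and $\alpha$. Take an admissible family with $|\bigcup T_k|/\sum|T_k|=\beta$. Group its cylinders according to the unit lattice cube containing their centers. The unions of the groups have bounded overlap, so some group has volume ratio at most $C\beta$. Keep only this group. Its translates are disjoint and lie in a ball of bounded radius, so it has $N\le C\delta^{1-m}$ members.

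Let $\mu_k$ be the center of $T_k+2e_k$. Let $O_k$ be an orthogonal matrix with first column $e_k$, and put

$$X=\mu_Z+\alpha^{-1}O_Z\operatorname{diag}(1/2,\delta,\dots,\delta)\,Y,$$

where $Z$ is uniform on the group. Then $E_k(\alpha)\subset T_k+2e_k$, so this mixture is $\alpha$-separated.

The event

$$G=\{-5\alpha<Y_1<-3\alpha,\ |Y_{2:m}|<\alpha\}$$

is independent of $Z$, and its probability is a positive constant. On $G$, we have $X\in T_Z$. A change of variables gives $h(X\mid Z,G)\ge\log|T_1|-C$, while $h(X\mid G)\le\log|\bigcup T_k|$. Hence

$$H(Z\mid X,G)=\log N+h(X\mid Z,G)-h(X\mid G)\ge\log(1/\beta)-C.$$

Since $H(Z\mid X)\ge\mathbb P(G)H(Z\mid X,G)$, letting $\beta$ approach $\beta_m(\delta)$ proves the inequality. If $\mathcal E_m(K,\alpha)=o(\log K)$, it gives $\beta_m(\delta)\ge\delta^{o(1)}$, which implies the stated conjecture. ∎
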